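# On the Complexity of Best-Arm Identification under Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under pure differential privacy, the cost of fixed-confidence Best Arm Identification (BAI) is governed by the total variation characteristic time of Azize et al. (2023), who asked for an extension to Rényi privacy. We show that their characterisation does not extend, and determine what replaces it.

First, we prove that on a given instance the cost of privacy scales with the $\ell_2$ norm of the inverse gaps instead of their $\ell_1$ norm, and does not grow with the confidence level. This bound is attained on each instance, but no single strategy attains it on all instances. With $K$ arms, every strategy loses a factor $\tilde\Omega(\sqrt K)$ somewhere.

Second, we identify the best gap-dependent guarantee that one strategy can offer. For every sequence of gaps, it is an explicit max–min formula, for which we prove a lower bound and design an algorithm that match up to logarithmic factors.

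Finally, we construct gaps for which the two privacy regimes of the pure case are replaced by arbitrarily many.

## 1 Introduction

In BAI with fixed confidence, a learner assigns one of $K$ arms to each arriving user and observes that user's reward. It eventually stops and must name the arm of highest mean, erring with probability at most $\delta$. Azize et al. (2023) require the published record, made of the assignments, the stopping time and the recommendation, to be $\epsilon$-differentially private (DP). For Bernoulli arms with gaps $\Delta_a$, they prove that the expected number of users is at least of order
$$\max\{T^\star_{\rm KL},\,T^\star_{\rm TV}/\epsilon\}\log(1/\delta),\qquad T^\star_{\rm TV}=\frac1{\Delta_{\min}}+\sum_{a\ne a^\star}\frac1{\Delta_a}.$$
Here $T^\star_{\rm KL}$ is the non-private characteristic time. It is of order $H=\sum_{a\ne a^\star}\Delta_a^{-2}$ when the means are bounded away from $0$ and $1$.

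Together with later algorithms, this gives a simple picture. Each arm pays separately for privacy, one strategy is nearly optimal on all instances, and there are two privacy regimes. All three statements fail under Rényi DP (RDP) of any fixed order $\alpha\ge2$.

**Example 1 (Screening many treatments).** A physician assigns each patient to one of $m$ treatments uniformly at random. She publishes the assignments and a noisy shortlist of $k$ treatments. A patient's outcome matters only if her treatment contends for the shortlist, which happens with probability about $k/m$. Pure DP is a worst case over published records and gives no credit for this. RDP averages over records, so the noise can be $\sqrt{m/k}$ times smaller.

Short lists are therefore cheap to publish. But a short list requires all $m$ treatments to be measured precisely, and a trial with public assignments cannot drop treatments without revealing which ones remain.

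This tension raises two questions.

1. *What replaces the total variation characteristic time under RDP?*
2. *How much of the saving is available to a strategy that does not know the instance?*

**Contributions.** Write $\rho=\epsilon/\alpha$ and $\ell=\log(1/\delta)$. For a *gap profile* $0<g_2\le\dots\le g_K\le1$, define
$$\boxed{\ \Psi(g)=\max_{2\le m\le K}\ \min_{2\le k\le m}\left\{\frac{m\,\ell}{g_k^2}+\frac1{g_k}\sqrt{\frac{mk}{\rho}}\right\}.\ }$$

1. *Lower bounds.* Each instance requires order $H\ell+\sqrt{H/\rho}$ users (Theorem 1). Our main result is that every strategy needs order $\Psi(g)/\sqrt{\log K}$ users on some instance whose sorted gaps are at least $g$ (Theorem 2).
2. *Algorithm design.* One algorithm attains $\Psi(g)$ up to logarithmic factors, for all profiles at once (Theorem 4). A variant tuned to one instance attains the term $\sqrt{H/\rho}$ up to a universal constant (Theorem 5).
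3. *Consequences.* Not knowing the instance costs a factor $\tilde\Theta(\sqrt K)$ in the worst case (Corollary 1). As privacy tightens, the sample complexity can pass through any number of plateaus (Corollary 2).

### 1.1 Related works

**BAI under pure DP.** DP-SE (Sajed and Sheffet, 2019) matches the bound above up to logarithmic factors. Azize et al. (2026) match it up to a constant in the asymptotic high-privacy regime. Jourdan and Azize (2025) sharpen the lower bound and match it within a factor $8$ as $\delta\to0$. Chen et al. (2026) treat a fixed budget.

Since $\sqrt{2\rho}$-DP implies $(\alpha,\epsilon)$-RDP (Bun and Steinke, 2016), the fixed-confidence algorithms give a privacy cost of about $T^\star_{\rm TV}\,\ell/\sqrt\rho$ under RDP. We know of no earlier lower bound for BAI under RDP.

**Relaxed privacy in bandits.** Azize and Basu (2024) compare several definitions and bound regret under concentrated DP. The closest work is Luu (2026), on joint DP, where a user's own arm is *hidden* from the observer. He obtains amplification from random assignments, for regret and for identifying a near-optimal arm from a fixed sample. His regret lower bound applies fingerprinting to clipped pull counts. Here every assignment is public, and the bounds depend on the whole sequence of gaps.

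**Techniques.** Theorem 1 is a classical analogue of the hybrid argument of Bennett et al. (1997). Up to logarithms, $\sqrt H$ is also the quantum query complexity of BAI (Wang et al., 2021).

Theorem 2 belongs to the fingerprinting family (Bun et al., 2014; Steinke and Ullman, 2017) and, like Luu's argument, differentiates a function of a pull count. Its additional ingredients are a privacy budget shared between the arms and a prior adapted to an arbitrary profile.

Our selection step is one-shot Laplace top-$k$ (Qiao et al., 2021). Charging privacy only to selected items is in the spirit of Cohen and Lyu (2023).

## 2 Rényi differential privacy and best arm identification

**Background: BAI with fixed confidence.** Following Azize et al. (2023), user $t$ is a row $x_t\in[0,1]^K$ of potential rewards, with $K\ge2$. At step $t$, a strategy either selects an arm $a_t$ and observes $x_{t,a_t}$, or stops and recommends $\hat a$.

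Let $\tau$ be the total number of pulls, and $N_a(n)$ the number of pulls of arm $a$ in the first $n$ steps. The *transcript* $Z_n$ lists $a_1,\dots,a_{\min(n,\tau)}$, together with $(\tau,\hat a)$ if $\tau\le n$.

In an *instance*, the rows are i.i.d. with mean vector $\mu$, and the best arm $a^\star$ is unique. The gaps are $\Delta_a=\mu_{a^\star}-\mu_a$. A strategy is *$\delta$-correct* if $\mathbb P_\mu(\tau<\infty,\hat a\ne a^\star)\le\delta$ on every instance. Our lower bounds use this only for Bernoulli instances, and our algorithms stop almost surely.

An instance *dominates* the profile $g$ if, for every $k\ge 2$, its $k$-th largest mean is at least $g_k$ below the largest.

**Background: Rényi DP.** The Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int(dP/dQ)^\alpha\,dQ$. We apply the definition of Mironov (2017) to the transcript.

**Definition 1.** A strategy is *$(\alpha,\epsilon)$-RDP* if, for every $n$ and any two tables of rewards that differ in one row, the two laws $P,Q$ of $Z_n$ satisfy $D_\alpha(P\|Q)\le\epsilon$.

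**Remark 1.** For $\alpha=\infty$, this is Definition 2 of Azize et al. (2023), imposed at every time. As there, the table is fixed in advance. We make no privacy claim for rewards chosen in reaction to the published assignments.

**Conventions.** We assume $\delta\le1/16$ and $2\le\alpha<\infty$. Except in Proposition 1, we also assume $\alpha\epsilon\le1$. The letters $c,C$ denote positive universal constants, and $\asymp$ is equality up to such constants.

## 3 Lower bounds on sample complexity under RDP

The pure lower bound rests on a transportation lemma that is linear in the number of pulls. Its Rényi counterpart has a square root, and a budget that all arms share. Write $\mathbb P_\theta$ for the law under independent entries $x_{t,a}\sim\mathrm{Bernoulli}(\theta_a)$.

**Lemma 1 (Transportation lemma under RDP).** Fix an $(\alpha,\epsilon)$-RDP strategy and an integer $n\ge0$. There are continuous functions $J_1,\dots,J_K\ge0$ on $[0,1]^K$, with $\sum_aJ_a(\theta)\le2\rho n$, such that the following holds. For every arm $a$, every $q\ge0$, and every event $E\subseteq\{N_a(n)\le q\}$ determined by $Z_n$,
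$$\left|\frac{\partial}{\partial\theta_a}\mathbb P_\theta(E)\right|\le\sqrt{q\,J_a(\theta)}.$$

Using only $J_a\le2\rho n$ gives a bound for each instance.

**Theorem 1 (Lower bound for one instance).** Every $\delta$-correct $(\alpha,\epsilon)$-RDP strategy satisfies, on every Bernoulli instance with means in $[1/4,3/4]$,
$$\mathbb E_\mu[\tau]\ge c\left(H\ell+\sqrt{H/\rho}\right).$$

Azize et al. (2023) observe that Pinsker's inequality gives $T^\star_{\rm TV}\ge\sqrt{2T^\star_{\rm KL}}$. Theorems 1 and 5 show that, under RDP, the smaller side of this inequality measures the cost of privacy.

Using the shared budget gives a stronger bound. Let $\mathcal M(g)$ be the set of Bernoulli instances with means in $[1/4,1/2]$ that dominate $g$.

**Theorem 2 (Lower bound for a gap profile).** Let $g_K\le1/4$. Every $\delta$-correct $(\alpha,\epsilon)$-RDP strategy, even one that knows $g$, satisfies
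$$\sup_{\mu\in\mathcal M(g)}\mathbb E_\mu[\tau]\ge\frac{c\,\Psi(g)}{\sqrt{\log K}}.$$

*Proof sketch.* We draw the gaps of about $m$ arms independently. A typical arm receives at most about a fraction $1/m$ of the pulls, while an arm with a very small gap must receive more. Each public pull count must therefore respond to the mean of its own arm. Lemma 1 limits how many counts can respond at once. See Appendix B.

**Comments on the lower bound.** The braces in $\Psi$ contain the cost of reducing $m$ arms to fewer than $k$. The first term pays for measuring $m$ arms to precision $g_k$, and the second for publishing the list. The strategy may choose $k$, but it has to get past every size $m$. Theorem 2 applies to any guarantee that is a non-increasing function of the sorted gaps.

The total variation time returns at large orders, which explains the assumption $\alpha\epsilon\le1$.

**Proposition 1 (Large orders).** Let $\epsilon\le1$ and $\alpha\ge1+\log K$. In the setting of Theorem 1,
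$$\mathbb E_\mu[\tau]\ge\frac{c\,T^\star_{\rm TV}}{\epsilon+(\log K)/\alpha}.$$

## 4 Algorithm design: Select and Certify (SaC)

**Noisy batches.** A batch is specified by a set $S$ of arms, a positive probability vector $w$ on $S$, a size $n$, and a noise parameter $\eta\le1/\alpha$. The next $n$ users receive independent arms drawn from $w$. For $a\in S$, we compute
$$\tilde\mu_a=\frac1{nw_a}\Big(\sum_{t\text{ in the batch}}\mathbf 1\{a_t=a\}\,x_{t,a}+\xi_a\Big),$$
where the $\xi_a$ are independent Laplace variables of scale $1/\eta$. These estimates are never published. Their confidence radius at level $L$ is
$$r_a=\sqrt{\frac{2L}{nw_a}}+\frac{2L}{\eta\,nw_a}.\tag{1}$$

**Select$(S,k,n)$.** Run a batch with uniform $w$ and $\eta=\min\{1/\alpha,\sqrt{\rho|S|/(6k)}\}$. Output the set of the $k$ arms with the largest $\tilde\mu_a$.

**Certify$(S,S',w,n,L)$.** Here $\emptyset\ne S'\subsetneq S$, and $w_b\ge w_a$ for all $b\in S'$ and $a\in S\setminus S'$. Run a batch with $\eta=1/\alpha$ and compute
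$$V=\min_{a\in S\setminus S'}\sqrt{w_a}\,\Big(\max_{b\in S'}(\tilde\mu_b-r_b)-\tilde\mu_a-r_a\Big).$$
Let $\vartheta$ be $n\sqrt\rho\,V/5$ clipped to $[0,\pi/2]$. Accept with probability $\sin^2\vartheta$.

Certify never accepts when $V\le0$. Its final randomisation therefore causes no errors, which keeps $\log(1/\delta)$ out of the cost of privacy.

**Algorithm 1 (SaC).** For stages $j=1,2,\dots$:

1. Set $S=[K]$, $n=2^j$ and $L_j=\log(12K^2j^2/\delta)$.
2. For each power of two $k<K$, in decreasing order down to $1$:
   - Let $S'=\mathrm{Select}(S,k,n)$.
   - If $\mathrm{Certify}(S,S',\text{uniform},n,L_j)$ accepts, replace $S$ by $S'$.
3. If $|S|=1$, stop and recommend its element.

**Theorem 3 (Privacy analysis).** SaC is $(\alpha,\epsilon)$-RDP.

**Theorem 4 ($\delta$-correctness and sample complexity).** SaC errs with probability at most $\delta/2$. For every profile $g$ and every instance with rewards in $[0,1]$ that dominates $g$,
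$$\mathbb E_\mu[\tau]\le C\,A\,\log K\,\log(K\log A),\qquad A=(1+\alpha g_K)\,\Psi(g).$$

If the instance is guessed in advance, the selection step can be skipped.

**Theorem 5 (Tuned strategy).** For every instance $\mu$, there is an $(\alpha,\epsilon)$-RDP strategy that is $\delta$-correct on *all* instances and satisfies
$$\mathbb E_\mu[\tau]\le C\Big((1+\alpha\Delta_{\max})\,H\log(K/\delta)+\sqrt{H/\rho}\Big).$$

The proofs are in Appendices C and D.

**Comparison to the lower bounds.** Suppose that $\alpha$ is a constant, or more generally that $\alpha g_K=O(1)$. Then Theorems 2 and 4 determine the worst-case complexity on $\mathcal M(g)$ up to a factor $O((\log K)^{3/2}\log(K\log\Psi))$. This holds for all $\delta\le1/16$ and $\epsilon\le1/\alpha$. As $\epsilon\to0$, Theorems 1 and 5 match up to a universal constant.

**Comparison to pure-DP algorithms.** Take $g$ to be the sorted gaps of the instance, and choose $k=m$ in $\Psi$. Since $m/g_m^2\le2H$ and $m/g_m\le T^\star_{\rm TV}$,
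$$\Psi\le2H\ell+\frac{\min\{T^\star_{\rm TV},\sqrt{2KH}\}}{\sqrt\rho}.\tag{2}$$
So, for fixed $\alpha$ and up to logarithms, SaC is never worse than the guarantee converted from pure DP. For equal gaps, the privacy term of $\Psi$ is smaller by a factor of order $\ell\sqrt K$.

## 5 Analysis of examples

The table gives the order of the coefficient of $1/\sqrt\rho$ as $\epsilon\to0$, next to the total variation time.

| Gaps $g_k$ | Tuned strategy: $\sqrt H$ | One strategy: $\lim\sqrt\rho\,\Psi$ | $T^\star_{\rm TV}$ |
|---|---|---|---|
| $1/4$ | $\sqrt K$ | $\sqrt K$ | $K$ |
| $(k/K)^{1/4}/4$ | $\sqrt K$ | $K^{3/4}$ | $K$ |
| $(k/K)^{1/2}/4$ | $\sqrt{K\log K}$ | $K$ | $K$ |

**Corollary 1 (No strategy is optimal on all instances).** Fix $K,\alpha,\delta$, and let $\epsilon$ be small enough. For every $\delta$-correct $(\alpha,\epsilon)$-RDP strategy $\pi$, there are a Bernoulli instance $\mu$ and another such strategy $\pi'$ with
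$$\mathbb E_{\mu,\pi}[\tau]\ge\frac{c\sqrt K}{\log K}\;\mathbb E_{\mu,\pi'}[\tau].$$

*Proof.* Take $g_k=\sqrt{k/K}/4$. The choice $m=K$ gives $\Psi(g)\ge4K/\sqrt\rho$. By Theorem 2, $\pi$ needs $cK/\sqrt{\rho\log K}$ users on some $\mu\in\mathcal M(g)$. Every such instance has $H\le16K\log K$. For small $\epsilon$, Theorem 5 gives a strategy that needs at most $C\sqrt{K\log K/\rho}$ users on $\mu$. ∎

By (2) and Theorems 1 and 4, the factor $\sqrt K$ is the largest possible up to logarithms, for fixed $\alpha$ and Bernoulli means in $[1/4,3/4]$.

**Corollary 2 (Many privacy regimes).** Let $b\ge2$ and $M\ge1$ be integers, and let $K=b^{4M}$. For $0\le j<M$, set $g_k=b^{-j}/4$ on the block $Kb^{-4(j+1)}<k\le Kb^{-4j}$. Then, for each such $j$,
$$\Psi(g)\asymp K\ell\,b^{2j}\qquad\text{whenever}\qquad b^{3j+1}\le\frac1{\ell\sqrt\rho}\le b^{3j+2}.$$

*Proof.* Within a block, the best $k$ is the smallest one. For $m=K$, block $j$ has cost of order
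$$F_j=K\big(\ell b^{2j}+b^{-j-2}/\sqrt\rho\big).$$
Let $m$ lie in block $i$. Each block $j\ge i$ is available and costs at most $CF_j$. Block $i$ itself costs at most $CK(\ell b^{-2i}+b^{-3i-2}/\sqrt\rho)$, which is at most $CF_j$ for every $j<i$. Hence $\Psi\asymp\min_jF_j$.

In the stated range, $F_j\le2K\ell b^{2j}$. Moreover, every $F_i$ is at least $K\ell b^{2j}$, through its first term if $i\ge j$ and through its second term if $i<j$. ∎

For fixed $M,\alpha,\delta$ and large $b$, the logarithms in Theorems 2 and 4 are $b^{o(1)}$. The worst-case complexity on $\mathcal M(g)$ thus has $M$ plateaus, of heights a factor $b^{2+o(1)}$ apart. On each plateau, $\epsilon$ can be divided by $b^2$ at almost no cost.

## 6 Conclusion and future works

Under RDP of fixed order, the total variation characteristic time no longer gives a lower bound. The cost of privacy is $\sqrt{H/\rho}$ for a strategy tuned to the instance, and the best gap-dependent guarantee for one strategy is $\Psi$, up to logarithms.

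Two questions remain. The first is to close the logarithmic gap between Theorems 2 and 4. The second is to find the complexity when the means are known exactly up to a permutation, which may be smaller than the worst case over $\mathcal M(g)$.

# Appendix

## A Outline and a comparison of divergences

Appendix B proves the lower bounds, Appendix C proves privacy, and Appendix D proves the upper bounds. We work with the squared Hellinger distance $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is jointly convex.

**Lemma 2.**

(a) If $D_\alpha(P\|Q)\le\epsilon$ and $D_\alpha(Q\|P)\le\epsilon$, then $h^2(P,Q)\le2\rho$.

(b) If $|\log(dP/dQ)|\le1/\alpha$ and $h^2(P,Q)\le\rho/6$, then $D_\alpha(P\|Q)\le\epsilon$.

*Proof.* Let $f(x)=x^\alpha-1-\alpha(x-1)\ge0$. Then
$$\int f(dP/dQ)\,dQ=e^{(\alpha-1)D_\alpha(P\|Q)}-1.$$

(a) The right side is at most $2(\alpha-1)\epsilon$, since $\alpha\epsilon\le1$. For $x\ge1$,
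$$f(x)\ge\tfrac{\alpha(\alpha-1)}2(x-1)^2\ge2\alpha(\alpha-1)(\sqrt x-1)^2.$$
So the region $dP\ge dQ$ contributes at most $\rho$ to $h^2$. The other region is symmetric.

(b) For $x\le e^{1/\alpha}$, Taylor's formula gives
$$f(x)\le\tfrac{\alpha(\alpha-1)}2\max(1,x)^{\alpha-2}(x-1)^2\le2e\,\alpha(\alpha-1)(\sqrt x-1)^2.$$
Hence $D_\alpha(P\|Q)\le2e\alpha\,h^2(P,Q)\le\epsilon$. ∎

## B Lower bounds on sample complexity

Let $\mathrm{kl}$ be the binary relative entropy. We use Lemma 1 of Kaufmann et al. (2016): for an almost surely finite stopping time $\sigma$ and an event $E$ determined by time $\sigma$,
$$\mathrm{kl}\big(\mathbb P_\theta(E),\mathbb P_\lambda(E)\big)\le\sum_a\mathbb E_\theta[N_a(\sigma)]\,\mathrm{kl}(\theta_a,\lambda_a).$$

Let $E$ be as in our Lemma 1. Suppose that $\lambda$ differs from $\theta$ only at arm $a$ and that $\mathbb P_\lambda(E)\le\delta$. Halt the strategy after $n$ steps, or earlier if its next pull would make $N_a$ exceed $q$. Since $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$, we obtain
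$$\ell\;\mathbb P_\theta(E)\le\log2+q\,\mathrm{kl}(\theta_a,\lambda_a).\tag{3}$$

### B.1 Transportation lemma: proof of Lemma 1

Fix $\theta$. Let $P^{t,1}$ and $P^{t,0}$ be the laws of $Z_n$ when row $t$ is replaced by all ones and by all zeros, the other rows remaining random. Define
$$h_{t,a}=\sum_{z:\,a_t=a}\Big(\sqrt{P^{t,1}(z)}-\sqrt{P^{t,0}(z)}\Big)^2,\qquad J_a(\theta)=\sum_{t\le n}h_{t,a}.$$
For fixed $t$, the events $\{a_t=a\}$ are disjoint. Lemma 2(a) and convexity give $\sum_ah_{t,a}\le h^2(P^{t,1},P^{t,0})\le2\rho$. Hence $\sum_aJ_a\le2\rho n$.

The probability $\mathbb P_\theta(E)$ is a polynomial in $\theta$. Its derivative in $\theta_a$ is the sum, over $t\le n$, of the effects of switching $x_{t,a}$ from $0$ to $1$. The probability of a transcript depends on $x_{t,a}$ only if $a_t=a$, and in that case it depends on no other entry of row $t$. With $B_t=\{a_t=a,\ N_a(t)\le q\}$, we have $E\cap\{a_t=a\}=E\cap B_t$, so
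$$\frac{\partial}{\partial\theta_a}\mathbb P_\theta(E)=\sum_{t\le n}\big[P^{t,1}(E\cap B_t)-P^{t,0}(E\cap B_t)\big].\tag{4}$$

The event $B_t$ is decided before row $t$ is read. It therefore has the same probability $\beta_t$ under $P^{t,1}$, $P^{t,0}$ and $\mathbb P_\theta$. At most $q$ of these events occur, so $\sum_t\beta_t\le q$. By Cauchy–Schwarz, the $t$-th term of (4) has absolute value at most
$$\frac12\sum_{z\in B_t}\big|P^{t,1}(z)-P^{t,0}(z)\big|\le\frac12\sqrt{h_{t,a}\cdot4\beta_t}.$$
A second application gives $\sum_t\sqrt{\beta_th_{t,a}}\le\sqrt{qJ_a(\theta)}$. ∎

### B.2 One instance: proofs of Theorem 1 and Proposition 1

Assume $\mathbb E_\mu[\tau]<\infty$ and fix $a\ne a^\star$. Let
$$n=\lfloor4\mathbb E_\mu[\tau]\rfloor,\qquad q=4\mathbb E_\mu[N_a(\tau)],\qquad E=\{\tau\le n,\ N_a(n)\le q,\ \hat a=a^\star\}.$$
Markov's inequality gives $\mathbb P_\mu(E)\ge1/2-\delta$.

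Let $\lambda$ be $\mu$ with arm $a$ raised to $\mu_{a^\star}$. Any further increase makes $a$ the best arm, so $\mathbb P_\lambda(E)\le\delta$ by continuity. In particular,
$$\mathbb P_\mu(E)-\mathbb P_\lambda(E)\ge1/4.\tag{5}$$

**Theorem 1.** Integrating Lemma 1 from $\mu$ to $\lambda$ gives
$$\frac14\le\Delta_a\sqrt{2\rho nq}\le\Delta_a\sqrt{32\rho\;\mathbb E_\mu[\tau]\;\mathbb E_\mu[N_a(\tau)]}.$$
Dividing by $\Delta_a$, squaring and summing over $a$ yields $\mathbb E_\mu[\tau]^2\ge H/(512\rho)$.

Next, $\log2\le\ell/4$ and $\mathrm{kl}(\mu_a,\mu_{a^\star})\le16\Delta_a^2/3$. So (3) gives $3\ell/16\le16q\Delta_a^2/3$. Summing the resulting bounds on $\mathbb E_\mu[N_a(\tau)]$ yields $\mathbb E_\mu[\tau]\ge cH\ell$. ∎

**Proposition 1.** Let $u=\epsilon+(\log K)/(\alpha-1)\le2$. Bernoulli's inequality gives $x-e^u\le x^\alpha e^{-(\alpha-1)u}/\alpha$ for $x\ge0$. Apply it to the likelihood ratio of the transcript laws $P,Q$ of two neighbouring tables. For every event $F$,
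$$P(F)-Q(F)\le(e^u-1)\,Q(F)+\frac1{\alpha K}\le4u\,Q(F)+\frac1{\alpha K}.$$
This inequality is preserved by averaging over the other rows. So (4), which does not use privacy, is at most $4uq+n/(\alpha K)$ in absolute value. By (5) and summation over $a$,
$$\sum_{a\ne a^\star}\frac1{4\Delta_a}\le\Big(16u+\frac4\alpha\Big)\mathbb E_\mu[\tau]\le22u\;\mathbb E_\mu[\tau].$$
The left side is at least $T^\star_{\rm TV}/8$. ∎

### B.3 A gap profile: proof of Theorem 2

Let $T=16\sup_{\mu\in\mathcal M(g)}\mathbb E_\mu[\tau]$. It is positive by Theorem 1, and we may assume that it is finite. With $n=\lfloor T\rfloor$, we have $\mathbb P_\mu(\tau>n)\le1/16$ on $\mathcal M(g)$.

Put $\Lambda=4096\sqrt{\log(33K)}$. Suppose, for a contradiction, that $\Psi(g)>\Lambda T$.

**Step 1: A prior adapted to the profile.** Let $m$ attain the maximum in $\Psi(g)$. For each $2\le k\le m$, one of the two terms in the braces exceeds $\Lambda T/2$. Hence $g_k\le\gamma(k)$, where
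$$\gamma(s)=\min\Big\{\frac14,\ \max\{u,\,v\sqrt s\}\Big\},\qquad u=\sqrt{\frac{2m\ell}{\Lambda T}},\qquad v=\frac{2\sqrt{m/\rho}}{\Lambda T}.$$
On $[2,\infty)$, the function $\gamma$ is Lipschitz, and $0\le\gamma'(s)\le v/(2\sqrt s)$ almost everywhere.

Draw $U_2,\dots,U_m$ independently and uniformly from $[2,\,2+64m]$. Define a random instance $\theta$ by
$$\theta_1=\frac12,\qquad\theta_b=\frac12-\gamma(U_b)\quad(2\le b\le m),\qquad\theta_b=\frac14\quad(b>m).$$
Below, $\mathbb P$ and $\mathbb E$ without a subscript include the draw of $\theta$.

**Step 2: An arm with few pulls and little budget.** By Lemma 1, $\sum_b\mathbb E[N_b(n)+J_b(\theta)/(2\rho)]\le2T$. Since $m-1\ge m/2$, some $a\in\{2,\dots,m\}$ satisfies
$$\mathbb E[N_a(n)]\le\frac{4T}m\qquad\text{and}\qquad\mathbb E[J_a(\theta)]\le\frac{8\rho T}m.$$
Set $q=32T/m$ and $\phi(s)=\mathbb P(N_a(n)\le q\mid U_a=s)$. Markov's inequality gives
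$$\mathbb E[\phi(U_a)]\ge7/8.\tag{6}$$

**Step 3: At its smallest gap, this arm must be pulled often.** We show that
$$\phi(2)\le1/2.\tag{7}$$

Condition on $U_a=2$. Suppose that, for each $1\le j\le m-2$, the $j$-th smallest of the other $U_b$ is at least $j+2$. Then the $k$-th largest mean has gap at least $\gamma(k)\ge g_k$ for $2\le k\le m$, and gap $1/4\ge g_k$ for $k>m$. Thus $\theta\in\mathcal M(g)$. By a union bound, the supposition fails with probability at most
$$\sum_{j\ge1}\binom mj\Big(\frac j{64m}\Big)^j\le\sum_{j\ge1}\Big(\frac e{64}\Big)^j\le\frac1{16}.$$

Fix a realisation $\theta\in\mathcal M(g)$ with $U_a=2$, and let $E=\{\tau\le n,\ N_a(n)\le q,\ \hat a=1\}$. Let $\lambda$ be $\theta$ with arm $a$ raised to $1/2$. As in Appendix B.2, $\mathbb P_\lambda(E)\le\delta$. One of two cases holds.

- If $\gamma(2)\le u$, then $\mathrm{kl}(\theta_a,1/2)\le4u^2$. By (3),
$$\mathbb P_\theta(E)\le\frac14+\frac{4qu^2}\ell=\frac14+\frac{256}\Lambda.$$
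- If $\gamma(2)\le v\sqrt2$, then by Lemma 1,
$$\mathbb P_\theta(E)\le\delta+v\sqrt2\,\sqrt{2\rho Tq}=\delta+\frac{16\sqrt2}\Lambda.$$

In both cases, $\mathbb P_\theta(E)\le5/16$.

If $N_a(n)\le q$, then either $\theta\notin\mathcal M(g)$, or $\theta\in\mathcal M(g)$ and one of the following occurs: $\tau>n$, a wrong recommendation, or $E$. Hence $\phi(2)\le(1+1+1+5)/16$, which is (7).

**Step 4: The pull count cannot respond.** Apply Lemma 1 to the event $\{N_a(n)\le q\}$. Independence of the $U_b$ and Jensen's inequality give, for almost every $s$,
$$|\phi'(s)|\le\frac v{2\sqrt s}\sqrt{q\;\mathbb E[J_a(\theta)\mid U_a=s]}.$$
By Cauchy–Schwarz and Step 2,
$$\int_2^{2+64m}|\phi'(s)|\,ds\le\frac v2\sqrt{\log(1+32m)}\,\sqrt{64m\,q\,\mathbb E[J_a(\theta)]}\le\frac{128\sqrt{\log(1+32m)}}\Lambda\le\frac1{32}.$$
With (7), this gives $\phi\le17/32$ on the whole interval, contradicting (6). Therefore $\Psi(g)\le\Lambda T$. ∎

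## C Privacy analysis: proof of Theorem 3

The *record* of a batch consists of all its assignments and its output. Fix two tables that differ in row $t$. We first show that the two laws of the record of the batch containing user $t$ satisfy both hypotheses of Lemma 2(b).

The assignments have the same law under the two tables. Given the assignments, one noisy sum is shifted by at most $1$. The log-likelihood ratio is therefore at most $\eta\le1/\alpha$ in absolute value.

The squared Hellinger distance between the records is the average, over assignments, of that between the outputs. We fix the assignments of all other users and average over $a_t$ alone.

**Select.** Let $m=|S|$. Let $Q_{a,x}$ be the law of the output $S'$ when user $t$ receives arm $a$ and has reward $x$. The law $Q_0=Q_{a,0}$ does not depend on $a$.

Take $x'\le x$. Raising the sum of arm $a$ cannot increase the probability of any set that omits $a$. Hence
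$$\mathrm{TV}(Q_{a,x},Q_{a,x'})=\sum_{S'\ni a}\big(Q_{a,x}(S')-Q_{a,x'}(S')\big)_+\le(1-e^{-\eta})\,Q_{a,x}(a\in S')\le\eta e^\eta\,Q_0(a\in S').$$
If $|\log(p/p')|\le\eta$, then $(\sqrt p-\sqrt{p'})^2\le\tanh(\eta/4)\,|p-p'|$. Since $\eta\le1/2$,
$$h^2(Q_{a,x},Q_{a,x'})\le\frac\eta2\,\mathrm{TV}(Q_{a,x},Q_{a,x'})\le\eta^2\,Q_0(a\in S').$$
The probabilities $Q_0(a\in S')$ sum to $k$. Averaging over $a$ gives at most $\eta^2k/m\le\rho/6$.

**Certify.** Call an arm *pivotal* if it attains the maximum or the minimum in the definition of $V$. Let $p_a$ be the probability, over the Laplace noise, that $a$ is pivotal when user $t$ has reward $0$. This does not depend on which arm user $t$ receives. Ties have probability zero, so $\sum_ap_a=2$.

Suppose that $a_t=a$, and fix the noise. As a function of the user's reward $y$, the statistic $V$ is continuous and piecewise linear. Its slope is zero unless $a$ is pivotal. The slope is at most $1/(n\sqrt{w_a})$ in absolute value; for $a\in S'$, this uses the ordering of the weights.

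The squared Hellinger distance between $\mathrm{Bernoulli}(\sin^2\vartheta)$ and $\mathrm{Bernoulli}(\sin^2\vartheta')$ is $2-2\cos(\vartheta-\vartheta')\le(\vartheta-\vartheta')^2$. For any two rewards in $[0,1]$, it is therefore at most
$$\frac\rho{25\,w_a}\int_0^1\mathbf 1\{a\text{ is pivotal at reward }y\}\,dy.$$
For each $y$, the indicator has expectation at most $e^{1/\alpha}p_a$, by the Laplace density ratio. Average over the noise using convexity, and then over $a\sim w$. The result is at most $2\sqrt e\,\rho/25\le\rho/6$.

**The whole algorithm.** Batch lengths are deterministic, so user $t$ can only belong to one fixed batch. The earlier records have the same law under both tables. Given them, the record of this batch satisfies the two bounds above, or the algorithm has already stopped. Given all records up to and including this one, later records have the same conditional law under both tables.

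Every finite sequence of records therefore satisfies the hypotheses of Lemma 2(b). The transcript $Z_n$ is a function of such a sequence, and data processing concludes the proof. ∎

## D Analysis of SaC

### D.1 Accuracy of a batch

Call a batch *accurate at level $L$* if $|\tilde\mu_a-\mu_a|\le r_a$ for all $a\in S$, with $r_a$ as in (1).

**Lemma 3.** Given the past, a batch is accurate at level $L$ with probability at least $1-3Ke^{-L}$. If the batch of $\mathrm{Certify}(S,S',w,n,L)$ is accurate at level $L$, then:

(a) Certify accepts only if $\max_{b\in S'}\mu_b>\mu_a$ for all $a\in S\setminus S'$.

(b) Certify accepts with certainty if, for all $a\in S\setminus S'$,
$$\max_{b\in S'}\mu_b-\mu_a\ge4r_a+\frac8{n\sqrt{\rho w_a}}.\tag{8}$$

*Proof.* The variables $\mathbf 1\{a_t=a\}x_{t,a}$ are independent, lie in $[0,1]$, and have mean $w_a\mu_a$ and variance at most $w_a$. By Bernstein's inequality, their sum deviates from its mean by more than $\sqrt{2nw_aL}+L$ with probability at most $2e^{-L}$. Also $\mathbb P(|\xi_a|>L/\eta)=e^{-L}$. A union bound proves the first claim.

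Acceptance requires $V>0$, which gives (a). For (b), note that $r_b\le r_a$ for $b\in S'$ and $a\in S\setminus S'$. So (8) implies $V\ge8/(n\sqrt\rho)$. Since $8/5>\pi/2$, we get $\vartheta=\pi/2$. ∎

### D.2 Proof of Theorem 4

**Correctness.** A stage calls each subroutine $\lceil\log_2K\rceil\le K$ times. Some Certify batch of stage $j$ is inaccurate with probability at most $3K^2e^{-L_j}=\delta/(4j^2)$. These probabilities sum to less than $\delta/2$. Outside these events, Lemma 3(a) shows that $a^\star$ is never removed.

**A long enough stage stops.** Put $L_0=\log(24K^2)\le L_j$. Call stage $j$ *good* if its Select batches are accurate at level $L_0$ and its Certify batches are accurate at level $L_j$. Given the past, this has probability at least $1-1/8-\delta/4\ge3/4$. We show that a good stage stops whenever
$$n=2^j\ge CA\log(2Kj).\tag{9}$$

Suppose instead that it ends with a set $S$ of size $m\ge2$. Then $a^\star\in S$, and every power of two $k<m$ was tried on this same $S$ and rejected.

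Let $p$ be the largest power of two strictly below $m$, so that $p+1\le m\le2p$. Let $k^\star\le p+1$ attain the inner minimum of $\Psi$ at size $p+1$, and write $g_\star=g_{k^\star}$. Let $k$ be the least power of two with $k\ge k^\star-1$. Then $k\le p$ and $k\le2k^\star$, so
$$\frac{m\ell}{g_\star^2}\le2\Psi,\qquad\frac1{g_\star}\sqrt{\frac{mk}\rho}\le2\Psi.\tag{10}$$

Consider the two calls made with this $k$, and define
$$R=\sqrt{\frac{2mL_j}n}+\frac{2\alpha mL_j}n+\frac{8L_0}n\sqrt{\frac{mk}\rho}.$$
The radius (1) of the Select batch at level $L_0$ is at most $R$. The right side of (8) for the Certify batch is at most $4R$. By (10) and $g_\star\le g_K$,
$$\frac R{g_\star}\le\sqrt{\frac{4\Psi L_j}{n\ell}}+\frac{4\alpha g_K\Psi L_j}{n\ell}+\frac{16L_0\Psi}n.$$
Both $L_j/\ell$ and $L_0$ are $O(\log(2Kj))$. So (9), with $C$ large enough, implies $R\le g_\star/8$.

In the Select batch, an arm with gap below $g_\star/2$ therefore has a larger estimate than every arm with gap at least $g_\star$. Because the instance dominates $g$, at most $k^\star-1\le k$ arms have gap below $g_\star$, counting $a^\star$. Hence $S'$ contains every arm of $S$ with gap below $g_\star/2$.

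It follows that $a^\star\in S'$ and that every arm of $S\setminus S'$ has gap at least $g_\star/2\ge4R$. By Lemma 3(b), Certify accepts, a contradiction.

**Expected sample complexity.** The ratio $2^j/\log(2Kj)$ increases with $j$, and $A\ge2\ell>5$. So (9) holds for all $j\ge j^\star$, for some $j^\star$ with $2^{j^\star}=O(A\log(K\log A))$.

Stage $j$ uses $2^{j+1}\lceil\log_2K\rceil$ users, and stage $j^\star+i$ is reached with probability at most $4^{-i}$. Summing gives $\mathbb E_\mu[\tau]\le6\cdot2^{j^\star}\lceil\log_2K\rceil$. ∎

### D.3 Proof of Theorem 5

Let $a^\star$, $\Delta_a$ and $H$ refer to the given instance $\mu$. Set $w_{a^\star}=1/2$ and $w_a=1/(2H\Delta_a^2)\le1/2$ for $a\ne a^\star$. Run two independent procedures on disjoint users, and stop as soon as either one stops.

- On the even users, run SaC.
- On the odd users, run $\mathrm{Certify}([K],\{a^\star\},w,2^in_0,L'_i)$ for $i=0,1,\dots$, with $L'_i=\log(3K2^{i+2}/\delta)$ and $n_0$ chosen below. Recommend $a^\star$ at the first acceptance.

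Each row enters only one procedure, so Appendix C gives privacy. On any instance, SaC stops almost surely and errs with probability at most $\delta/2$. By Lemma 3(a), the second procedure errs with probability at most $\sum_i\delta2^{-i-2}=\delta/2$. The strategy is thus $\delta$-correct.

On the instance $\mu$, condition (8) for a batch of size $n$ and level $L$, divided by $\Delta_a$, reads
$$1\ge8\sqrt{\frac{HL}n}+\frac{16\,\alpha\Delta_aHL}n+\frac{8\sqrt{2H/\rho}}n.$$
Since $L'_i\le2^iL'_0$, it holds for all $i$ and $a$ if we take
$$n_0=\Big\lceil C\Big((1+\alpha\Delta_{\max})\,H\log(K/\delta)+\sqrt{H/\rho}\Big)\Big\rceil.$$
Each call then accepts with probability at least $1-\delta/4\ge63/64$. Therefore $\mathbb E_\mu[\tau]\le2\sum_{i\ge0}2^in_0\,64^{-i}\le3n_0$. ∎
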